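# The missing factor for merged e-values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bentkus-type asymptotic e-values remove the "missing factor", of order $\sqrt{\log(1/\delta)}$, that exponential e-values lose at level $\delta$. We ask whether this gain survives when $k\ge2$ independent studies each report an e-value and the reports are merged. We answer by optimizing jointly over the reports and the merging rule, for all $k$. Multiplication brings back the whole factor, whatever is reported. The best rule valid for sequential e-values loses the factor raised to the power $1-m^2/(e^{m^2}-1)+o(1)$, where $m$ is the signal in one study. For rules valid for independent e-values, we determine the loss up to constants: it is the whole factor for a few strong studies, and it is bounded for many moderate ones. The optimal order is attained through a new self-normalized Markov inequality for products.

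## 1 Introduction

One of the main reasons to report an e-value is that it can be combined with others. A meta-analyst who receives independent nonnegative statistics, each with null expectation at most one, can merge them into a valid test without knowing how they were built.

For the mean of a distribution with unknown variance, the available e-values are asymptotic. They are functions of the self-normalized sum
$$Z_n(\theta)=\frac{\sum_{j\le n}(X_j-\theta)}{\{\sum_{j\le n}(X_j-\theta)^2\}^{1/2}}.$$
Ignatiadis et al. [6] use the function $e^{\lambda z-\lambda^2/2}$. Martinez-Taboada, Chugg and Ramdas [7] introduced the Bentkus-type alternatives
$$E^\alpha(z;\lambda)=\frac{(z-\lambda)_+^\alpha}{I_\alpha(\lambda)},\qquad I_\alpha(\lambda)=\mathbb E(Z-\lambda)_+^\alpha,\quad Z\sim N(0,1).$$

**The missing factor after merging.** Write $G$ for the standard normal survival function. A tuned Bentkus-type e-value rejects above a threshold no larger than $G^{-1}(\delta/c_\alpha)$, for a constant $c_\alpha$ [7]. For the exponential e-value, $c_\alpha$ must be replaced by a quantity of order $\sqrt{\log(1/\delta)}$, the missing factor.

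Appendix C of [7] links this improvement to giving up product structure. A meta-analysis imposes such structure again, which raises a question. *Is there any choice of e-values, and any way of merging them, that keeps the missing factor away?*

**Our contributions.** Suppose each of $k\ge2$ studies has standardized signal $m$, and put $\mu=m\sqrt k$. At any fixed power, the missing factor is of order $\mu$. We define the *cost* of a class of merging rules as the smallest factor by which the level must exceed that of the pooled $z$-test in order to reach the same power. For the product, for rules valid for independent e-values, and for rules valid for sequential e-values, we prove
$$c_{\rm prod}\asymp\mu,\qquad c_{\rm ind}\asymp1+\frac{\mu}{\sqrt{1+kG(m/2)}},\qquad c_{\rm seq}=\mu^{\,1-m^2/(e^{m^2}-1)+o(1)}.$$
All three results are uniform in $k$. The lower bounds cover all reports, and the last two also cover randomized and nonmonotone rules. In particular, the loss is not monotone in the number of studies. It can be avoided with one study, is unavoidable with two, and can be avoided again with many.

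**Outline.** Section 2 reviews earlier work and Section 3 defines the costs. Section 4 states the results, and Section 5 applies them to raw data and to distribution-free p-values. Proofs are in Appendix A and use three lemmas from Appendix B.

## 2 Motivation and Related Work

**Merging e-values.** Vovk and Wang [16] showed that the product is the best merger of independent e-values when all inputs are at least one. They later proved that every merger of sequential e-values is dominated by a betting strategy, and that independence permits additional mergers [17]. Ming et al. [9] obtained tests from optimized products and symmetric polynomials. These are dominated by Gaffke's p-value [4], whose validity was proved in 2026 by Vlassis and Thomas (see [10, Theorem 2.1]). Gaffke's p-value is inadmissible, but it is first-order efficient in the Gaussian, moderate-deviation and large-deviation regimes [10].

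These results are pointwise or first-order, and they take the inputs as given. The missing factor is a term of order $\log\log(1/\delta)$ in $\log(1/\delta)$, so first-order efficiency does not detect it.

**Testing at a fixed horizon.** Bets that depend on the distance to the rejection threshold are studied in [3, 8, 15], and our sequential upper bound uses this idea. Our result identifies how much such bets can achieve when they must be placed on e-values designed in advance.

**Borrowed tools.** Finding a missing factor by tilting and then bounding a local probability goes back to Bahadur and Ranga Rao [1] and Talagrand [14]. Our local bound adapts the concentration argument of Stein's method [2]. We also use the reduction to two-point laws from [17] and the nested two-point decomposition studied by Pinelis [12]. The logarithmic gain in Lemma B.3 is a discrete relative of the gain of an investor who knows the endpoint of a Brownian motion [11].

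## 3 Background on Reports, Merging Rules and Costs

We work in the Gaussian limit experiment and return to raw data in Section 5.1. The statistics $Z_1,\dots,Z_k$ are independent, with law $N(0,1)$ under $P$ and $N(m,1)$ under $Q$. Throughout, $k\ge2$ and $\mu=m\sqrt k\ge1$.

Study $i$ issues a *report* $E_i\ge0$ with $\mathbb E_PE_i\le1$. The report is a function of $Z_i$ and of private independent noise, whose law is the same under $P$ and $Q$. A *rule* is a Borel function $\psi:[0,\infty)^k\to[0,1]$, giving the probability of rejection. We consider three classes at level $\delta>0$.

- The *product rule* is $\mathbf 1\{\prod_iE_i\ge1/\delta\}$.
- An *independent rule* has expectation at most $\delta$ for all independent nonnegative inputs with means at most one.
- A *sequential rule* has expectation at most $\delta$ for all nonnegative inputs whose conditional means, given the earlier inputs, are at most one.

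Thresholding any of the mergers in Section 2 gives an independent rule. The uniformly randomized Markov test [13] applied to the product is a sequential rule.

Fix a power $\beta\in(0,1)$ and put $b=G^{-1}(\beta)$. The pooled $z$-test has power $\beta$ at level $\delta_*=G(\mu+b)$. The *cost* of a class is
$$c=\inf\{\delta/\delta_*:\ \text{some reports and some level-}\delta\text{ rule in the class have power at least }\beta\}.$$
Reports and rules may depend on $k,m,\beta$. The cost plays the role of $c_\alpha$: the merged test performs like a $z$-test with threshold $G^{-1}(\delta/c)$. Constants in $\asymp$ and $\lesssim$ depend only on $\beta$.

The exponential reports $L_i=e^{mZ_i-m^2/2}$ are likelihood ratios. Put
$$S=\sum_i\log L_i,\qquad t=\mu^2/2+b\mu .$$
Under $Q$ we have $S\sim N(\mu^2/2,\mu^2)$, so $Q(S\ge t)=\beta$. The Neyman–Pearson lemma and Mills' ratio give
$$1\le c_{\rm ind}\le c_{\rm seq}\le c_{\rm prod}\le e^{-t}/\delta_*\asymp\mu. \tag{1}$$
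Since $\mu\sim\sqrt{2\log(1/\delta_*)}$ as $\mu\to\infty$, the right side is the missing factor.

## 4 The missing factor for merged e-values

### 4.1 Products

Under multiplication, no choice of reports improves much on the exponential ones.

**Theorem 4.1 (Products).** *For all reports and all $\delta>0$,*
$$Q\Big(\prod_iE_i\ge1/\delta\Big)\le Q\Big(\prod_iL_i\ge1/\delta\Big)+\frac3\mu .$$
*Consequently, $c_{\rm prod}\asymp\mu$.*

Bentkus-type reports do much worse, because a single zero destroys the product.

**Proposition 4.2.** *Fix $k\ge2$ and $\alpha\in[0,\infty)$, and let $b_k=G^{-1}(\beta^{1/k})$. Then $b>\sqrt k\,b_k$. If reports must have the form $E^\alpha(Z_i;\lambda_i)$, the cost of the product rule is*
$$\exp\{(b-\sqrt k\,b_k)\mu+O(\log\mu)\}\qquad\text{as }\mu\to\infty .$$

For two studies and power $1/2$, this is a limiting loss of about $0.77$ standard errors. The corresponding loss for exponential reports tends to zero.

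### 4.2 Independent rules

We now allow every rule that independence makes valid.

**Theorem 4.3 (Independent merging).** *For all $k\ge2$ and $\mu\ge1$,*
$$c_{\rm ind}\asymp1+\frac{\mu}{\sqrt{1+kG(m/2)}} .$$

Here $kG(m/2)$ is the expected number of studies, under $Q$, whose likelihood ratio is below one. These unfavorable studies are what make an improvement possible. Markov's inequality for a product is tight when the factors are all-or-nothing, and many reports strictly between zero and one rule out that situation. The next inequality makes this precise.

**Theorem 4.4 (A self-normalized Markov inequality).** *Let $E_1,\dots,E_k$ be any independent nonnegative random variables with means at most one, and put*
$$T=\Big(\prod_iE_i\Big)\Big\{1+\sum_i(1-E_i)_+^2\Big\}^{1/2}.$$
*Then $\mathbb P(T\ge x)\le2/x$ for every $x>0$.*

The statistic $T$ is symmetric, nondecreasing in each input, and free of tuning parameters. The upper bound in Theorem 4.3 is attained by reporting $L_i$ and rejecting when $T>2/\delta$.

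### 4.3 Sequential rules

Define $\rho(m)=m^2/(e^{m^2}-1)$, with $\rho(0)=1$ and $\rho(\infty)=0$.

**Theorem 4.5 (Sequential merging).** *As $\mu\to\infty$, uniformly in $k\ge2$,*
$$c_{\rm seq}=\mu^{\,1-\rho(m)+o(1)} .$$

The exponent has a heuristic explanation. To remove the missing factor, a bettor must steer wealth toward outcomes with $S$ near $t$. Changing the stake on $L_i$ perturbs log-wealth only in the direction $1-1/L_i$. Under $Q$, the squared correlation of this direction with $Z_i$ is $\rho(m)$.

The table summarizes the three costs as $\mu\to\infty$.

| Regime | $c_{\rm prod}$ | $c_{\rm seq}$ | $c_{\rm ind}$ |
|---|---|---|---|
| $k$ fixed, or $m^2\ge8\log k$ | $\asymp\mu$ | $\asymp\mu$ | $\asymp\mu$ |
| $m^2=8a\log k$, $0<a<1$ | $\asymp\mu$ | $\mu^{1+o(1)}$ | $\mu^{a+o(1)}$ |
| $m=2$ | $\asymp\mu$ | $\mu^{0.925\ldots+o(1)}$ | $\asymp1$ |
| $m=1$ | $\asymp\mu$ | $\mu^{0.418\ldots+o(1)}$ | $\asymp1$ |
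| $m\to0$ | $\asymp\mu$ | $\mu^{o(1)}$ | $\asymp1$ |

## 5 Applications

### 5.1 Meta-analysis with asymptotic e-values

Fix $k$ and $m$. Let each study observe $n$ i.i.d. variables with null mean $\theta$ and unknown variance $\sigma^2\in(0,\infty)$. Under the alternative, the observations are shifted by $m\sigma/\sqrt n$. Theorems 4.1, 4.3 and 4.5 also describe this problem as $n\to\infty$.

*Validity.* An asymptotic e-value has null mean at most $1+o(1)$. Setting it to zero independently, with a suitable probability $o(1)$, makes it an exact e-value. This changes rejection probabilities by $o(1)$, so every rule keeps its level asymptotically.

*Lower bounds.* A Gaussian sample is a function of its mean and of independent residuals. After the modification above, arbitrary asymptotic e-values are therefore reports in the sense of Section 3. The inequality in Theorem 4.1 passes to the limit. For the other two classes, an $o(1)$ deficit in power is repaired by rejecting at random with probability $o(1)$, which adds $o(1)$ to the level.

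*Upper bounds.* Our reports are continuous functions of $z$ bounded by $2e^{mz}$. Under the null, $Z_n(\theta)\Rightarrow N(0,1)$, and each of its exponential moments is bounded in $n$ [5]. Evaluating the reports at $Z_n(\theta)$ thus gives asymptotic e-values. Under the alternative, $Z_n(\theta)\Rightarrow N(m,1)$. Our rules reject whenever an almost everywhere continuous statistic strictly exceeds a threshold, so the limit inferior of their power is at least $\beta$.

### 5.2 Distribution-free p-values

By Theorem 4.4, $2/T$ is a p-value for independent e-values. It can improve on Gaffke's p-value, and hence on those of [9], by an unbounded factor.

With $\xi_0,\dots,\xi_k$ independent standard exponentials, Gaffke's p-value is $p_{\rm G}(x)=\mathbb P(\Sigma\le\xi_0)$, where $\Sigma=\sum_i(x_i-1)\xi_i$. For positive inputs, rescaling the $\xi_i$ gives
$$p_{\rm G}(x)\ge\mathbb E[e^{-\Sigma};\Sigma\ge0]=\frac{\mathbb P\{\sum_i(1-1/x_i)\xi_i\ge0\}}{\prod_ix_i}.$$
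Take $j$ inputs equal to $1/2$ and $3j$ inputs equal to $2$. The numerator tends to one as $j\to\infty$, whereas $2/T=2(1+j/4)^{-1/2}/\prod_ix_i$. Neither p-value dominates the other: $2/T=2p_{\rm G}$ when all inputs are at least one.

## 6 Conclusion

Bentkus-type e-values are nearly optimal for a single study, but no choice of e-values keeps that advantage under multiplication. For a fixed number $k\ge2$ of studies, no valid merging rule keeps it either. For many studies with bounded signals, sequential merging recovers an explicit power of the missing factor, and independent merging recovers all of it up to a constant.

**Limitations.** We treat equally informative studies and a simple alternative. The results give orders and exponents, not sharp constants, so they are most informative at small levels. The statistic $T/2$ exceeds the product only when $\sum_i(1-E_i)_+^2>3$. The lower bounds assume that studies do not see one another's data and that the rule is valid for arbitrary e-values. An analyst who trusts the Gaussian model and has the $Z_i$ can simply pool them.

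## A Proofs

Split the studies into blocks $A$ and $B$, each of size at least $k/3$. Write $Y_i=Z_i-m$ and $X_i=\log L_i=mY_i+m^2/2$, dropping the index for a generic study. We often use $\log_+x\le x/e$.

The $Q$-density of $S$ is of order $1/\mu$ on $[t-\mu,t+\mu]$. Hence, for each fixed $K$ and all large $\mu$,
$$\beta\le Q(S\ge s)+K/\mu\quad\Longrightarrow\quad s\le t+O(1). \tag{2}$$
By (1), the claims about orders of costs are automatic for bounded $\mu$. When proving them, we take $\mu$ large.

### A.1 Proof of Theorem 4.1

Put $U_A=\log_+\prod_{i\in A}(E_i/L_i)$, and define $U_B$ likewise. Since $\mathbb E_Q[E_i/L_i]\le1$, both have $Q$-mean at most $1/e$.

Let $s=\log(1/\delta)$. If the product rule rejects, then $S\ge s$ or $|S-s|\le U_A+U_B$. By Lemma B.1, the second event has probability at most $6/(e\mu)\le3/\mu$. This proves the inequality. By (2), power $\beta$ forces $\delta\gtrsim e^{-t}$, and (1) gives $c_{\rm prod}\asymp\mu$. ∎

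### A.2 Proof of Proposition 4.2

The event $\{\min_iY_i\ge b_k\}$ has $Q$-probability $\beta$. The event $\{\sum_iY_i\ge kb_k\}$ contains it and has strictly larger probability, so $\sqrt k\,b_k<b$.

Let $\phi$ be the standard normal density. From $I_\alpha(\lambda)=\phi(\lambda)\int_0^\infty x^\alpha e^{-\lambda x-x^2/2}dx$ we get
$$\log I_\alpha(\lambda)=-\lambda^2/2+O(\log(2+\lambda))\qquad(\lambda\ge0).$$
For $\lambda\le0$ we have $I_\alpha(\lambda)\ge G(1)(1-\lambda)^\alpha$.

Write $\lambda_i=m+y_i$. Rejection requires all reports to be positive, so power $\beta$ implies $\prod_iG(y_i)\ge\beta$. Hence $y_i\le b$, and log-concavity of $G$ gives $\sum_iy_i\le kb_k$. Choose $K$ with $Q(\max_iY_i\le K)>1-\beta$. The rejection region meets this event, so
$$\log(1/\delta)\le\sum_i\log E^\alpha(m+K;\lambda_i)\le\tfrac12\sum_i(m+y_i)_+^2+O(\log\mu).$$
Replace each $y_i$ by $\max\{y_i,\,kb_k-(k-1)b\}$. This does not decrease the right side, preserves $\sum_iy_i\le kb_k$, and makes the $y_i$ bounded. Therefore
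$$\log(1/\delta)\le\mu^2/2+\sqrt k\,b_k\mu+O(\log\mu).$$
The choice $\lambda_i=m+b_k-1/m$ makes the log-product at least $\mu^2/2+\sqrt k\,b_k\mu-O(\log\mu)$ on $\{\min_iY_i\ge b_k\}$, so the bound is attained. Comparing with $\log(1/\delta_*)=t+O(\log\mu)$ finishes the proof. ∎

### A.3 Proof of Theorem 4.3

**Upper bound.** We use Theorem 4.4, whose proof in A.4 is independent of this one. Let the reports be $L_i$, and put $V_A=\sum_{i\in A}(1-L_i)_+^2$ and $v_A=\mathbb E_QV_A$.

If $m\le1$, then $Q(X\le-m)\ge G(3/2)$, so $v_A\gtrsim\mu^2$. If $m\ge1$, integrating the density (6) over $[-2,-1]$ gives $v_A\gtrsim kG(m/2)$. It therefore suffices to prove $c_{\rm ind}\lesssim\mu/\sqrt{1+v_A}$.

Since $\operatorname{Var}_QV_A\le v_A$, Chebyshev's inequality gives
$$\mathbb E_Q\frac{1+v_A}{1+V_A}\le2+(1+v_A)\min\{1,4/v_A\}\le7.$$
Thus $U_A=\frac12\log_+\frac{1+v_A}{1+V_A}$ has mean at most $2$, and $T\ge e^{S-U_A}\sqrt{1+v_A}$. By Lemma B.1, a large enough constant $C$ satisfies
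$$Q(S-U_A>t-C)\ge Q(S>t-C)-6/\mu\ge\beta .$$
The rule $\mathbf 1\{T>2/\delta\}$ therefore has power at least $\beta$ at level $\delta=2e^{C-t}/\sqrt{1+v_A}$. Now apply (1).

**Lower bound.** Let $m_0$ be the constant in Lemma B.2. For $m\le m_0$, the claimed order is bounded, and $c_{\rm ind}\ge1$ suffices. Assume $m>m_0$, and let $\psi$ be an independent rule with level $\delta$ and power at least $\beta$.

*Step 1: monotone reports.* Choose a nondecreasing $f_i$ such that $f_i(X_i)$ has the same $P$-law as $E_i$. Then add a nonnegative constant to make its $P$-mean one. By the Neyman–Pearson lemma, $f_i(X_i)$ is stochastically larger than $E_i$ under $Q$.

There is consequently a Markov kernel that never increases its input and maps the $Q$-law of $f_i(X_i)$ to that of $E_i$. Applied independently, these kernels send independent e-values to independent e-values. Composing $\psi$ with them preserves its level and power. We may thus assume $E_i=f_i(X_i)$.

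*Step 2: a conditional level constraint.* Apply Lemma B.2 to each study, obtaining $\omega_i$ and $w_i$. Given $\omega_i$, the measure
$$w_i^{-1}e^{-x}\,Q(X_i\in dx\mid\omega_i)$$
has mass at most one, and the integral of $f_i$ against it is at most one. Push it forward by $f_i$ and place any remaining mass at zero. The result is the law of an e-value. Applying the level constraint to the product of these laws gives
$$\mathbb E_Q[\psi e^{-S}\mid\omega]\le\delta W,\qquad \omega=(\omega_i)_i,\quad W=\prod_iw_i. \tag{3}$$

*Step 3: bounding the power.* All expectations in this step are under $Q$. Put $\bar S=\mathbb E[S\mid\omega]$ and
$$\sigma=2+\Big\{\sum_i\mathbb E\operatorname{Var}(X_i\mid\omega_i)\Big\}^{1/2}\lesssim\sqrt{1+kG(m/2)}.$$
Define
$$M_A=\sum_{i\in A}(X_i-\mathbb E[X_i\mid\omega_i]),\qquad U_A=2\log_+\prod_{i\in A}w_i+\frac{2|M_A|}\sigma,$$
and likewise for $B$. Then $\mathbb E|M_A|\le\sigma$. Since $\mathbb Ew_i^{1/4}\le1$, we also have $\mathbb EU_A\le8/e+2<5$.

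Let $s=\log(1/(\delta\sigma))$ and $\mathcal B=\{s-S>U_A+U_B\}$. Lemma B.1 gives
$$Q(\mathcal B^c)\le Q(S\ge s)+30/\mu.$$
On $\mathcal B$, splitting $s-S$ into halves and using $\sigma\ge2$ gives
$$s-S\ge\log W+\frac{|S-\bar S|+(s-S)}\sigma\ge\log W+\frac{|\bar S-s|}\sigma .$$
Thus $\mathbf 1_{\mathcal B}\le e^{s-S}W^{-1}e^{-|\bar S-s|/\sigma}$. With $\xi$ an independent standard exponential, (3) and Lemma B.1 yield
$$\mathbb E[\psi\mathbf 1_{\mathcal B}]\le\frac1\sigma\mathbb Ee^{-|\bar S-s|/\sigma}\le\frac1\sigma Q\big(|S-s|\le\sigma\xi+|M_A|+|M_B|\big)\le\frac9\mu .$$
Hence $\beta\le Q(S\ge s)+39/\mu$. By (2), $\delta\gtrsim e^{-t}/\sigma$, so $c_{\rm ind}\gtrsim\mu/\sigma$. Together with $c_{\rm ind}\ge1$, this proves the lower bound. ∎

### A.4 Proof of Theorem 4.4

Write $V=\sum_i(1-E_i)_+^2$. For positive inputs, the derivative of $\log T$ in $E_i$ is $1/E_i-(1-E_i)_+/(1+V)>0$. So $T$ is nondecreasing, and we may assume that all means equal one.

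Every mean-one law is a mixture of mean-one laws with at most two atoms [12, 17]. After conditioning and discarding constant inputs, we may assume $E_i\in\{l_i,u_i\}$ with $0\le l_i<1<u_i$.

Let $\tilde{\mathbb P}$ have density $\prod_iE_i$ with respect to $\mathbb P$. The inputs remain independent under $\tilde{\mathbb P}$. Put
$$q_i=\tilde{\mathbb P}(E_i=l_i),\qquad d_i=1-l_i/u_i,\qquad v=\tilde{\mathbb E}V.$$
Direct calculation gives $1-q_i=(1-l_i)/d_i$ and $d_i\ge1-l_i$. Hence
$$\tau^2:=\sum_id_i^2q_i(1-q_i)\ge\sum_iq_i(1-l_i)^2=v .$$

With $R=\log(T/x)$, changing measure gives
$$x\,\mathbb P(T\ge x)=\tilde{\mathbb E}\big[\sqrt{1+V}e^{-R};R\ge0\big]\le\sqrt{1+v}\;\tilde{\mathbb E}e^{-|R|}+\frac{\tilde{\mathbb E}(V-v)_+}{2\sqrt{1+v}}. \tag{4}$$
The $\tilde{\mathbb P}$-variance of $V$ is at most $v$. So $\tilde{\mathbb E}(V-v)_+\le\sqrt v/2$, and the last term is at most $1/4$.

To bound the first term, consider an index with $q_i>0$. Changing $E_i$ from $u_i$ to $l_i$ multiplies $T$ by a factor
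$$e^{-\Delta}\le\frac{l_i}{u_i}\sqrt{1+(1-l_i)^2}\le1-d_i+\frac{l_i(1-l_i)^2}2\le1-\frac78d_i .$$
Let $g(r)=\int_0^re^{-|y|}dy$. Over an interval of length $\Delta$ with $R$ as either endpoint, $g$ increases by at least $e^{-|R|}(1-e^{-\Delta})$. Conditioning on the other inputs therefore gives
$$\tilde{\mathbb E}\big[(q_i-\mathbf 1\{E_i=l_i\})g(R)\big]\ge\tfrac78d_iq_i(1-q_i)\,\tilde{\mathbb E}e^{-|R|}.$$
Multiply by $d_i$ and sum over $i$. Since $|g|\le1$, the left side is then at most $\tau$, by Cauchy–Schwarz. It follows that $\tilde{\mathbb E}e^{-|R|}\le\min\{1,8/(7\sqrt v)\}$. The right side of (4) is thus at most $\sqrt{1+64/49}+1/4<2$. ∎

### A.5 Proof of Theorem 4.5

It suffices to treat sequences with $\mu\to\infty$ and $m\to m_\infty\in[0,\infty]$. Along any subsequence with $m>\log\mu$, we have $kG(m/2)\to0$, and the result follows from Theorem 4.3 and (1). So assume $m\le\log\mu$. Fix $\varepsilon\in(0,1/10)$, and take $\nu$, $\mathcal I$ and $\eta_i$ as defined before Lemma B.3.

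Put $\kappa=m/(e^{m^2}-1)\le1/m$. Regard $h_m=\kappa(1-1/L)$ as a function of $Y$. Gaussian integration gives
$$\mathbb E_Qh_m=0,\qquad\mathbb E_Q[Yh_m]=\mathbb E_Qh_m^2=\rho(m),\qquad\mathbb E_P[Y-h_m]=0. \tag{5}$$
We also use the inequality $\log(1+x)\ge x-\frac{1+\varepsilon}2x^2$, valid for $x\ge-\varepsilon/2$.

**Upper bound.** If $m_\infty=\infty$, use (1). Otherwise $m$ is bounded, and
$$p:=P(L<\sqrt\nu)=G\Big(\frac{\varepsilon\log\mu}{6m}-\frac m2\Big)$$
satisfies $kp=\mu^2p/m^2=o(1/\mu)$. Use the reports
$$E_i=\frac{((1+\nu)L_i-\nu)_+}{1+p}.$$
They are e-values, since taking the positive part adds at most $p$ to the mean of the numerator.

A positive report determines $Y_i$. Set $\eta_i=0$ when $i\notin\mathcal I$ or an earlier report is zero. Then the stakes $s_i=(1+\kappa\eta_i)/(1+\nu)$ lie in $[0,1]$ and depend only on earlier reports. Let $F_1=\prod_i(1-s_i+s_iE_i)$, and let $F_0$ be the same product with all stakes equal to $1/(1+\nu)$. The average $F=(F_0+F_1)/2$ has mean at most one for all sequential e-values.

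The event $\mathcal G=\{\min_iL_i\ge\sqrt\nu\}$ has $Q$-probability at least $1-kp$. On it, $x_i=\eta_ih_m(Y_i)$ satisfies $|x_i|\le\sqrt\nu$, and
$$1-s_i+s_iE_i\ge\frac{L_i(1+x_i)}{1+p}.$$
With $H=\prod_{i\in\mathcal I}(1+x_i)$, we therefore have $F\ge\frac13e^S\max\{1,H\}$ on $\mathcal G$ for large $\mu$.

For bounded $m$, the functions $h_m$ share an envelope $Ke^{K|y|}$. Apply Lemma B.3 with $h=h_m$, $\tilde h=1$ and $a_i=0$, and put $\chi=\rho(m)-3\varepsilon$. By (5), outside an event of probability $o(\log\mu/\mu)$, the condition $|S-t|\le\log\mu$ implies $H\ge\mu^\chi$.

Reject when $F>\frac14e^t\mu^{\chi-\varepsilon}$. On $\mathcal G$, this happens if $S\ge t+\log\mu$. It also happens if $S\ge t-\varepsilon\log\mu$ and $H\ge\mu^\chi$. For large $\mu$, the power is thus at least
$$Q(S\ge t-\varepsilon\log\mu)-o(\log\mu/\mu)>\beta.$$
By Markov's inequality the rule has level $4e^{-t}\mu^{\varepsilon-\chi}$, so $c_{\rm seq}\lesssim\mu^{1-\rho(m)+4\varepsilon}$.

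**Lower bound.** If $m_\infty=0$, use $c_{\rm seq}\ge1$. Assume $m_\infty>0$ and write $\rho=\rho(m_\infty)$. Given arbitrary reports, we construct an unfavorable law under which they are sequential e-values.

*Step 1: two bounded directions.* The function
$$\tilde h=\frac{\mathbf 1\{L>1\}-G(m/2)}{1-2G(m/2)}$$
is bounded uniformly along the sequence, with $\mathbb E_P\tilde h=0$ and $\mathbb E_Q\tilde h=1$. Let $g(y)=(y-h_{m_\infty}(y))\mathbf 1\{|y|\le K'\}$, where $h_\infty=0$, and put
$$h=g-\mathbb E_Pg-(\mathbb E_Qg-\mathbb E_Pg)\tilde h .$$
Then $\mathbb E_Ph=\mathbb E_Qh=0$.

Take limits along the sequence, and then let $K'\to\infty$. Both means of $g$ tend to zero, while $\mathbb E_Q[Yg]$ and $\mathbb E_Qg^2$ tend to $1-\rho$. For finite $m_\infty$, this follows from (5). For infinite $m_\infty$, it follows because $P(|Y|\le K')\to0$ along the sequence. We can therefore fix $K'$ so that $h$ is uniformly bounded and eventually
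$$J=\mathbb E_Q[Yh]-\tfrac{1+\varepsilon}2\mathbb E_Qh^2\ge\tfrac12(1-\rho)-\varepsilon .$$

*Step 2: a sequential null.* By the intermediate value theorem, there is $a_i\in[-1,1]$ such that $h_i=\sqrt{1-a_i^2}\,h+a_i\tilde h$ satisfies $\mathbb E_P[E_ih_i(Y_i)]=0$. Define $x_i$ as in Lemma B.3, with $\tau$ small enough that eventually $|x_i|\le\varepsilon/2$. Put $H=\prod_{i\in\mathcal I}(1+x_i)$.

Since $\mathbb E_Ph_i=0$, the partial products of $H$ form a positive $P$-martingale. Under the law $H\,dP$, the conditional mean of $E_i$ given the earlier studies is $\mathbb E_PE_i\le1$. Every sequential rule of level $\delta$ therefore satisfies
$$\mathbb E_Q[\psi He^{-S}]\le\delta .$$

*Step 3: conclusion.* Suppose the power is at least $\beta$. We may assume $\delta\le e^{-t}$, since otherwise $\delta/\delta_*\gtrsim\mu$. From $\mathbb E_P\psi\le\delta$ we get $\mathbb E_Q[\psi;S<t-\log\mu]\le1/\mu$. From the power we get
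$$\mathbb E_Q[\psi;S<t+\varepsilon\log\mu]\ge Q(t\le S<t+\varepsilon\log\mu)\gtrsim\frac{\varepsilon\log\mu}\mu .$$
Put $\chi=1-\rho-4\varepsilon$. These two bounds and Lemma B.3 show that eventually
$$\mathbb E_Q[\psi;\ S<t+\varepsilon\log\mu,\ H\ge\mu^\chi]\ge1/\mu .$$
Step 2 now gives $\delta\ge e^{-t}\mu^{\chi-\varepsilon-1}$, so $c_{\rm seq}\gtrsim\mu^{1-\rho-5\varepsilon}$. Letting $\varepsilon\downarrow0$ in both bounds completes the proof. ∎

## B Auxiliary results

**Lemma B.1 (Two blocks).** *Let $U_A\ge0$ be a function of $(Z_i)_{i\in A}$ and of noise independent of all the $Z_i$. Let $U_B\ge0$ satisfy the same condition for $B$. For every $s$,*
$$Q(|S-s|\le U_A+U_B)\le3(\mathbb E_QU_A+\mathbb E_QU_B)/\mu .$$

*Proof.* The event implies $|S-s|\le2U_A$ or $|S-s|\le2U_B$. Given block $A$ and the noise, $S$ is Gaussian with variance at least $\mu^2/3$. The first event therefore has probability at most $4\sqrt{3/(2\pi)}\,\mathbb E_QU_A/\mu\le3\mathbb E_QU_A/\mu$. The second is symmetric. ∎

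**Lemma B.2 (Pairing).** *There are absolute constants $m_0$ and $C$ with the following property. Let $m\ge m_0$, and let $f\ge0$ be nondecreasing with $\mathbb E_Pf(X)=1$. Then there is a function $\omega$ of $X$ such that, with*
$$w=\max\{\mathbb E_Q[1/L\mid\omega],\ \mathbb E_Q[f(X)/L\mid\omega]\},$$
*we have $\mathbb E_Qw^{1/4}\le1$ and $\mathbb E_Q\operatorname{Var}_Q(X\mid\omega)\le CG(m/2)$.*

*Proof.* Put $\gamma=\phi(m/2)/m$, which is of order $G(m/2)$ for $m\ge1$. The $Q$-density of $X$ is
$$q(x)=\gamma e^{x/2-x^2/(2m^2)}, \tag{6}$$
and its $P$-density is $q(-x)$. Consequently,
$$Q(X\le x)=P(X\ge-x)\le2\gamma e^{x/2}\ \text{ for all }x,\qquad q(x)\ge\gamma e^{x/4}\ \text{ on }[0,m^2/2]. \tag{7}$$
Let $v=f(X)/L$ and $d(v)=\frac34+\frac v4-v^{1/4}\ge0$. Put $D=\mathbb E_Qd(v)=1-\mathbb E_Qv^{1/4}$. Note that $d(v)\ge1/2$ when $v\le1/256$.

*Case $D\ge32\gamma$.* Take $\omega=X$. The conditional variance is zero and $w=\max\{v,1/L\}$. If $L\ge256$ and $v<1/L$, then $L^{-1/4}\le d(v)/2$. Hence, by (6),
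$$\mathbb E_Qw^{1/4}\le(1-D)+D/2+\mathbb E_Q[L^{-1/4};L<256]\le1-D/2+16\gamma\le1 .$$

*Case $D<32\gamma$.* Now $Q(v\le1/256)\le64\gamma$. The continuous function $\Lambda(x)=\mathbb E_P[1-f(X);X\le x]$ vanishes at $\pm\infty$. It increases strictly on $\{f<1\}$, is constant on $\{f=1\}$, and decreases strictly on $\{f>1\}$.

Ignoring endpoints, pair each $x\in\{f<1\}$ with the point $y\in\{f>1\}$ for which $\Lambda(y)=\Lambda(x)$. Leave the points of $\{f=1\}$ as singletons. Let $\omega$ be the pair or singleton containing $X$. Changing variables to $\Lambda$ on each branch shows that $\mathbb E_P[f(X)-1\mid\omega]=0$. The two terms defining $w$ are therefore equal. Thus $\mathbb E_Qw=1$, and $\mathbb E_Qw^{1/4}\le1$.

It remains to bound the variance. Each pair $x<y$ satisfies
$$\mathbb E_P[f(X);x\le X\le y]=P(x\le X\le y)\le2\gamma e^{-x/2}.$$
Splitting $[x,y]$ according to whether $v\le1/256$, we obtain
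$$Q(X\le y)\le2\gamma e^{x/2}+64\gamma+512\gamma e^{-x/2}\le578\gamma e^{|x|/2}.$$
By (7), this implies $\min\{y,m^2/2\}\le2|x|+27$.

For large $m_0$ we also have $x\le71$. Otherwise $v\le1/256$ throughout $[6,71]$, an interval of $Q$-mass at least $65\gamma$. It follows that
$$y-x\le3|x|+27+(y-m^2/2)_+,$$
and that the last term vanishes unless $x\le14-m^2/4$.

Under $Q$, let $X'$ be a conditionally independent copy of $X$ given $\omega$. Then
$$\begin{aligned}\mathbb E_Q\operatorname{Var}_Q(X\mid\omega)&=\mathbb E_Q[(X'-X)^2;X<X']\\&\le2\mathbb E_Q[(3|X|+27)^2;X\le71]+2\mathbb E_Q[(X'-m^2/2)^2;X\le14-m^2/4].\end{aligned}$$
The first term is $O(\gamma)$ by (6). By Cauchy–Schwarz, the second is at most
$$2\sqrt3\,m^2G(3m/4-14/m)^{1/2}=O(m^2e^{-9m^2/64})=O(\gamma).\qquad∎$$

For the last lemma, consider a sequence with $\mu\to\infty$ and $m\le\log\mu$. Fix $\varepsilon\in(0,1/10)$ and put
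$$\nu=\mu^{-\varepsilon/3},\qquad r_i=k-i+1,\qquad\mathcal I=\{i:r_i\ge\mu^\varepsilon/m^2\},\qquad\eta_i^\circ=\frac{b\sqrt k-\sum_{j<i}Y_j}{r_i}.$$
Thus $\eta_i^\circ$ is the average that the remaining $Y_j$ need in order to give $S=t$. Let $\eta_i$ be $\eta_i^\circ$ clipped to $[-m\nu,m\nu]$. Note that $m\nu\to0$ and $\min_{i\in\mathcal I}r_i\to\infty$.

**Lemma B.3 (Betting near the boundary).** *Fix $K$. Let $h$ and $\tilde h$ be bounded in absolute value by $Ke^{K|y|}$, with $\mathbb E_Qh(Y)=0$ and $\mathbb E_Q\tilde h(Y)=1$. Let $a_i\in[-1,1]$ be deterministic. These functions and numbers may vary along the sequence. Put*
$$h_i=\sqrt{1-a_i^2}\,h+a_i\tilde h,\qquad x_i=(\eta_i+\tau a_i)h_i(Y_i),\qquad J=\mathbb E_Q[Yh]-\tfrac{1+\varepsilon}2\mathbb E_Qh^2 .$$
*For every fixed $\tau>0$ that is small enough in terms of $K$,*
$$Q\Big(|S-t|\le\log\mu,\ \sum_{i\in\mathcal I}\big(x_i-\tfrac{1+\varepsilon}2x_i^2\big)<\{(2-\varepsilon)J-\varepsilon\}\log\mu\Big)=o\Big(\frac{\log\mu}\mu\Big).$$

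*Proof.* The density of $S$ is at most $1/\mu$. It therefore suffices to show that the second event has probability tending to zero given $S=t+u$, for any sequence with $|u|\le\log\mu$. We work under this conditional law. Norms, sums and maxima range over $\mathcal I$.

*The Gaussian bridge.* The average of $Y_i,\dots,Y_k$ equals $\zeta_i=\eta_i^\circ+u/(mr_i)$. Given the past, $Y_i\sim N(\zeta_i,1-1/r_i)$. The process $\zeta$ is a Gaussian martingale with mean $O(k^{-1/2})$ and variances $1/r_i-1/k$.

Its covariance matrix is dominated by the unconditional covariance of these averages, which has operator norm at most $4$ by Hardy's inequality. Also $\sum1/r_i=(2-\varepsilon)\log\mu+O(1)$. Hence, for any deterministic vectors $a'$,
$$\|\zeta\|^2=(2-\varepsilon)\log\mu+O_P(\sqrt{\log\mu}),\qquad\langle a',\zeta\rangle=O_P(\|a'\|). \tag{8}$$

Doob's inequality gives $\max|\zeta_i|=O_P(m\mu^{-\varepsilon/2})=o_P(m\nu)$. Moreover,
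$$\|\zeta-\eta^\circ\|=O(\mu^{-\varepsilon/2}\log\mu),\qquad\max|\zeta_i-\eta_i^\circ|=o(m\nu).$$
So the clipping is inactive with probability tending to one, and (8) also holds for $\eta$.

*Conditional moments.* Put $\theta_i=\eta_i+\tau a_i$ and $N=\log\mu+\|a\|^2$. Then $\mathbb E\|\theta\|^2=O(N)$, and eventually $|\theta_i|\le1$. Let $g$ have a fixed exponential envelope. Expanding the Gaussian density in its mean and variance gives, when $|\zeta_i|\le1$,
$$\mathbb E[g(Y_i)\mid\text{past}]=\mathbb E_Qg+\zeta_i\mathbb E_Q[Yg]+O(\zeta_i^2+1/r_i).$$
Apply this to $h_i$, $h_i^2$ and $h_i^4$. Write $p_i=\mathbb E_Q[Yh_i]$ and $q_i=\frac{1+\varepsilon}2\mathbb E_Qh_i^2$, which are deterministic and bounded. The $i$-th summand has conditional variance $O(\theta_i^2)$ and conditional mean
$$\theta_i(a_i+p_i\eta_i)-q_i\theta_i^2+O\big(|\theta_i|\{|\zeta_i-\eta_i|+\zeta_i^2+1/r_i+|\theta_i\zeta_i|\}\big).$$
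By Cauchy–Schwarz, the errors sum to $o_P(N)$. The centered summands with $|\zeta_i|\le1$ form a martingale of size $O_P(\sqrt N)$. With probability tending to one, there are no other summands.

*The main term.* It equals
$$\sum(p_i-q_i)\eta_i^2+\sum(1+\tau p_i-2\tau q_i)a_i\eta_i+\tau\sum(1-\tau q_i)a_i^2 .$$
We have $p_i-q_i=J+O(|a_i|)$, and $\sum|a_i|\eta_i^2\le m\nu\|a\|\|\eta\|=o_P(N)$. By (8), the first sum is $(2-\varepsilon)J\log\mu+o_P(N)$ and the second is $O_P(\|a\|)$. For small $\tau$, the third term is at least $\tau\|a\|^2/2$. The sum in the lemma is therefore at least
$$(2-\varepsilon)J\log\mu+\tfrac\tau2\|a\|^2-o_P(\log\mu+\|a\|^2).$$
This exceeds $\{(2-\varepsilon)J-\varepsilon\}\log\mu$ with probability tending to one. ∎
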